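\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\cO}{{\cal O}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cI}{{\cal I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nmin}{n_{\min}}
\newcommand{\one}{\mathbf{1}}

\title{A Suboptimal Solution Path Algorithm for the \\ Support Vector Machine with Linearly Many Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often the active set must change along a \emph{suboptimal solution path} of the Support Vector Machine (SVM). The exact path was conjectured to have linearly many breakpoints, but it can have exponentially many. We prove that a linear bound holds, for every data set and every kernel, under the relaxed optimality conditions of Karasuyama and Takeuchi. These allow an error $\eps_1$ in the margins and an error $\eps_2C$ in the dual variables, and we take $0<\eps_1,\eps_2\le1/2$. Our deterministic algorithm traces a suboptimal path over any range of the regularization parameter $C$ with $O(\nmin/(\eps_1\eps_2))$ pivots in total, where $\nmin$ is the size of the smaller class. A pivot moves at most one index between the active sets and takes $O(n^2)$ arithmetic operations on $n$ points. The computed path is piecewise linear and may jump at its breakpoints. A continuous path with the same order of active set changes also exists. The order is optimal: for all sufficiently large $\nmin$, there are a data set and a wide range of $C$ on which every suboptimal path makes $\Omega(\nmin/(\eps_1\eps_2))$ changes. We also show that inserting $n$ points one by one, or deleting them one by one, takes $O(n/(\eps_1\eps_2))$ pivots in any order.
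\end{abstract}

\section{Introduction}

The \emph{solution path algorithm} of \citet{Hastie04} computes the SVM for all values of the regularization parameter $C$. It divides the training points into those outside, on and inside the margin, and it updates a linear system whenever a point moves between these sets. Its cost is therefore governed by the number of such \emph{active set changes}. Incremental and decremental learning \citep{Cauwenberghs01} works on the same principle.

\citet{Hastie04} observed that the number of changes is a small multiple of $\nmin$, the size of the smaller class. This observation became a widely repeated conjecture, until \citet{Gartner12} constructed data sets with exponentially many changes.

Exact optimality is more than most applications need. \citet{Karasuyama11} therefore relaxed the optimality conditions by two tolerances, one for the margins and one for the dual variables. They traced a \emph{suboptimal solution path} under these conditions and found experimentally that it has fewer breakpoints and a similar test error. They gave no bound on the number of changes. It remained unclear whether a tolerance removes the exponential behavior, and how much work a given tolerance saves.

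In this paper we answer both questions. Throughout, the margin tolerance is $\eps_1$, the tolerance for the dual variables is $\eps_2C$, and $0<\eps_1,\eps_2\le1/2$. Our results are the following.
\begin{itemize}
\item First, the linear bound is true for suboptimal paths, and an algorithm attains it. The algorithm is deterministic and makes at most $174\,\nmin/(\eps_1\eps_2)$ pivots (Theorem~\ref{thm:main}). The bound does not involve the kernel, the norms of the data or the range of $C$, and it needs no non-degeneracy assumption. The computed path may jump at its breakpoints. By a separate argument, a continuous path with at most $20\,\nmin/(\eps_1\eps_2)$ changes exists (Theorem~\ref{thm:cont}).

\item Second, the order is optimal in all three parameters. For every $\nmin\ge200/(\eps_1\eps_2)^2$, there are a data set and a range of $C$ that force $\nmin/(40\eps_1\eps_2)$ changes on every suboptimal path, continuous or not (Theorem~\ref{thm:lower}).

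\item Third, the method extends to changing data. For fixed tolerances, any sequence of insertions into an empty training set, or any sequence of deletions that empties one, takes $O(1)$ amortized pivots per point (Theorem~\ref{thm:stream}). For mixed sequences, the bound depends on the hinge losses of the inserted points.
\end{itemize}

The main idea is to spend the tolerance on \emph{hysteresis}. We replace the hinge loss by several overlapping quadratic and linear models. They are arranged so that every switch of model lowers a potential function by a fixed amount, even when the step length is zero. The potential starts at $O(\nmin)$, is never negative, and cannot rise when $C$ grows.

Earlier bounds for approximate paths concern the duality gap \citep{Giesen10,Giesen12,Mairal12}. They count the intervals on which one solution stays accurate, with constants that depend on the data or on the parameter range. They do not bound the pivots needed to pass from one solution to the next. Polynomial bounds for exact Lasso paths hold when the data are randomly perturbed \citep{Li18,Sharma26}. \citet{Bach25} bound the expected number of simplex pivots, in terms of the geometry of the feasible set, when the constraints are randomly perturbed within the solver's tolerance. The recent active set method of \citet{Jarre25} for the SVM is shown to terminate finitely. We know of no earlier worst-case linear bound on the active set changes of an exact or suboptimal path for the standard SVM.

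Several ingredients have precedents. Newton steps on a piecewise quadratic smoothing were used by \citet{Madsen93}. Lazy updates of diagonal weights go back to \citet{Karmarkar84}. Charging such updates to the decrease of a potential is a technique of interior point methods \citep{Anstreicher92,Chen22}, and our models imitate a logarithmic barrier. Obtaining a fixed gain per step from relaxed complementarity is the idea of the auction algorithm \citep{Bertsekas88}. The proof of Theorem~\ref{thm:cont} uses the energy estimate for dry friction \citep{Mielke15}.

\section{Solution Path for Support Vector Machine}

This section fixes the notation and the quantity that we count.

\subsection{Support Vector Machine}

Let $\{(x_i,y_i)\}_{i=1}^n$ be the training data, with $y_i\in\{-1,+1\}$. The class sizes are $n_+$ and $n_-$, and $\nmin=\min\{n_+,n_-\}$. Given a feature map $\Phi$, the SVM finds $f(x)=w^\top\Phi(x)+\alpha_0$ by solving
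\[
\min_{w,\alpha_0}\ \frac12\|w\|^2+C\sum_{i=1}^n\max\{0,\,1-y_if(x_i)\}.
\]
The dual problem is
\[
\max_\alpha\ -\frac12\alpha^\top Q\alpha+\one^\top\alpha
\quad\text{s.t.}\quad y^\top\alpha=0,\ \ 0\le\alpha_i\le C,
\]
where $Q_{ij}=y_iy_j\Phi(x_i)^\top\Phi(x_j)$ and $w=\sum_i\alpha_iy_i\Phi(x_i)$. The matrix $Q$ is an arbitrary positive semidefinite matrix. We call $y_if(x_i)$ the margin of point $i$ and write
\[
s_i=y_if(x_i)-1 .
\]
An index set used as a subscript selects a sub-vector or a sub-matrix. Running times count exact arithmetic operations, with $Q$ given.

\subsection{Suboptimal Solution Path}

Let $\pi=(\cO,\cM,\cI)$ be a partition of $\{1,\dots,n\}$. We call $(\alpha,\alpha_0,\pi)$ a \emph{suboptimal solution} at $C$ if $y^\top\alpha=0$ and, for $w=\sum_i\alpha_iy_i\Phi(x_i)$,
\begin{equation}\label{eq:kkt}
\begin{aligned}
i\in\cO&\ \Rightarrow\ s_i\ge-\eps_1, && \alpha_i\in[-\eps_2C,\ 0],\\
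i\in\cM&\ \Rightarrow\ |s_i|\le\eps_1, && \alpha_i\in[-\eps_2C,\ (1+\eps_2)C],\\
i\in\cI&\ \Rightarrow\ s_i\le\eps_1, && \alpha_i\in[C,\ (1+\eps_2)C].
\end{aligned}
\end{equation}
These are the conditions of \citet{Karasuyama11}. The second tolerance is measured relative to $C$, as in their experiments. By their Theorem~3, a suboptimal solution exactly solves a dual problem whose linear coefficients and bounds are perturbed by at most $\eps_1$ and $\eps_2C$, respectively.

A \emph{suboptimal path} assigns a suboptimal solution to each $C$ in an interval. We count one \emph{active set change} each time an index moves to another set of the partition as $C$ increases.

For a fixed $\pi$, the conditions are linear in $(C,\alpha,\alpha_0)$. Hence the segment between two suboptimal solutions with the same partition consists of suboptimal solutions with that partition.

\section{Suboptimal Solution Path with Hysteresis}

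In this section we present the algorithm and bound its number of pivots. Each point carries a \emph{state}, which prescribes $\alpha_i/C$ as an affine function of $s_i$ on an interval. The intervals of neighboring states overlap, and a point keeps its state until it is pushed out of the interval.

\subsection{Sawtooth Optimality Conditions}

A \emph{sawtooth with gain $h>0$} is a family of states indexed by consecutive integers. State $j$ consists of a closed interval $J_j$ with ends $l_j<r_j$ and a non-increasing affine function $g_j$. An end is finite exactly when there is a neighboring state on that side. Neighbors must satisfy $l_j<l_{j+1}<r_j<r_{j+1}$ and
\begin{equation}\label{eq:area}
S_j:=\int_{l_{j+1}}^{r_j}(g_{j+1}-g_j)\ \ge\ 2h .
\end{equation}
Thus a round trip between two neighboring states encloses an area of at least $2h$.

Let $\phi_j$ be a function with $\phi_j'=-g_j$. It is a convex polynomial of degree at most two. The difference $\phi_j-\phi_{j+1}$ increases by $S_j$ from $l_{j+1}$ to $r_j$. We can therefore choose the constants of integration one after another so that
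\begin{equation}\label{eq:drop}
\phi_j(r_j)-\phi_{j+1}(r_j)=\phi_{j+1}(l_{j+1})-\phi_j(l_{j+1})=S_j/2\ \ge\ h .
\end{equation}
One common constant remains free. By \eqref{eq:drop}, leaving a state through \emph{either} end lowers $\phi$ by at least $h$.

We now fit a sawtooth inside the region allowed by \eqref{eq:kkt}. Put
\[
\mu=\eps_1\eps_2/10,\qquad h=\mu/4,\qquad A=1+\eps_2/2 .
\]
Let $L\ge1$ be the smallest integer such that $\sigma:=2^{-L}\eps_1/5\le8\mu/A$. Put $\sigma_j=2^j\sigma$, so that $\sigma_L=\eps_1/5$. The states $j\ge0$ are
\begin{equation}\label{eq:saw}
\begin{array}{lll}
j=0: & J_0=[-4\sigma,4\sigma], & g_0(s)=A(4\sigma-s)/(8\sigma),\\
1\le j<L: & J_j=[\sigma_j,4\sigma_j], & g_j(s)=\mu(4\sigma_j-s)/\sigma_j^2,\\
j=L: & J_L=[\sigma_L,5\sigma_L], & g_L(s)=\mu(4\sigma_L-s)/\sigma_L^2,\\
j=L+1: & J_{L+1}=[4\sigma_L,\infty), & g_{L+1}(s)=0 .
\end{array}
\end{equation}
The negative states are their mirror images, $J_{-j}=-J_j$ and $g_{-j}(s)=A-g_j(-s)$. A point in state $L+1$ belongs to $\cO$, a point in state $-L-1$ belongs to $\cI$, and all other points belong to $\cM$.

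\begin{lem}\label{lem:saw}
These states form a sawtooth with gain $h=\eps_1\eps_2/40$. With the normalization $\phi_L(4\sigma_L)=0$, the following hold.
\begin{itemize}
\item[(i)] If $|j|\le L$ and $s\in J_j$, then $|s|\le\eps_1$ and $-\eps_2/2\le g_j(s)\le1+\eps_2$.
\item[(ii)] $\phi_j\ge0$ on $J_j$ for every $j$.
\item[(iii)] Every real $s$ lies in some $J_j$ with $\phi_j(s)\le\frac32(\eps_1+\max\{0,-s\})$.
\end{itemize}
\end{lem}

The proof, including the rule that selects the state in (iii), is in Appendix~\ref{app:saw}.

\subsection{Update Index Sets}

The algorithm maintains $(w,\alpha_0)$ and states $j_1,\dots,j_n$. They are always \emph{admissible}, which means that $s_i\in J_{j_i}$ for all $i$. Define the potential
\begin{equation}\label{eq:psi}
\Psi=\frac{\|w\|^2}{2C}+\sum_{i=1}^n\phi_{j_i}(s_i).
\end{equation}
By Lemma~\ref{lem:saw}(ii), $\Psi\ge0$ at every admissible point.

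For fixed states, $\Psi$ is a convex quadratic function of $(w,\alpha_0)$. We call its unconstrained minimizer the \emph{target}. It is characterized by
\begin{equation}\label{eq:stat}
w=\sum_i\alpha_iy_i\Phi(x_i),\qquad y^\top\alpha=0,\qquad \alpha_i=C\,g_{j_i}(s_i).
\end{equation}
In particular, $\alpha_\cO=0$ and $\alpha_\cI=AC\one$. For $i\in\cM$, write $g_{j_i}(s)=(\tau_i-s)/\rho_i$, where $\rho_i>0$. Then \eqref{eq:stat} becomes
\begin{equation}\label{eq:system}
\begin{bmatrix}0&y_\cM^\top\\ y_\cM&Q_{\cM,\cM}+C^{-1}\mathrm{diag}(\rho_\cM)\end{bmatrix}
\begin{bmatrix}\alpha_0\\ \alpha_\cM\end{bmatrix}
=
\begin{bmatrix}-AC\,y_\cI^\top\one\\ \one+\tau_\cM-AC\,Q_{\cM,\cI}\one\end{bmatrix}.
\end{equation}
The matrix is that of the conventional path algorithm plus a diagonal term. It is non-singular whenever $\cM\ne\emptyset$, because its lower right block is positive definite.

If the target is admissible, we move to it and say that the algorithm has \emph{settled}. Otherwise we move toward it up to the last admissible point of the segment. There, some $s_i$ is about to leave $J_{j_i}$. We choose any such $i$, and increase $j_i$ by one if $s_i$ is at the right end, or decrease it by one if $s_i$ is at the left end. This change of state is a \emph{pivot}. It preserves admissibility.

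When $\cM=\emptyset$, the potential is affine in $\alpha_0$ with slope $-Ay_\cI^\top\one$. If the slope is zero, we use the target with the current $\alpha_0$. If it is not, we move $\alpha_0$ downhill. Since $\Psi\ge0$ at admissible points, this move is blocked by some index, and we pivot as before.

\begin{lem}\label{lem:descent}
A move never increases $\Psi$, and a pivot decreases it by at least $h$. If the algorithm settles at $C$, then $(\alpha,\alpha_0,\pi)$ is a suboptimal solution at every $C'\in[C,AC]$.
\end{lem}

\begin{proof}
A convex function does not increase along a segment that ends at its minimizer, and the special move for $\cM=\emptyset$ is downhill by definition. The claim on pivots is \eqref{eq:drop}.

At a settled point, \eqref{eq:stat} holds and $s_i\in J_{j_i}$ for all $i$. For $i\in\cO$ we have $s_i>0$ and $\alpha_i=0$. For $i\in\cI$ we have $s_i<0$ and $\alpha_i=AC\in[C',(1+\eps_2)C']$. For $i\in\cM$, Lemma~\ref{lem:saw}(i) gives $|s_i|\le\eps_1$ and $\alpha_i\in[-\eps_2C',(1+\eps_2)C']$.
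\end{proof}

\begin{rmk}
A pivot gains $h$ even after a move of length zero. Ties can therefore be broken arbitrarily and cycling is impossible. No auxiliary quadratic program is needed to resolve degeneracy.
\end{rmk}

\subsection{Algorithm and Computational Complexity}

Let $0<C_{\min}<C_{\max}$. Put $C_k=A^kC_{\min}$ and $G=\lceil\log(C_{\max}/C_{\min})/\log A\rceil$. We start from $w=0$ and $\alpha_0=\bar y(1+4\sigma_L)$, where $\bar y$ is the label of the larger class (either label in a tie). Points with label $\bar y$ get state $L$, and the others get the state of Lemma~\ref{lem:saw}(iii). For $k=0,\dots,G-1$, we set $C=C_k$ and run the following steps.
\begin{description}
\item[step1] Compute the target from \eqref{eq:system}, or use the rule for $\cM=\emptyset$.
\item[step2] If the target is not admissible or does not exist, move until an index blocks, pivot, and return to step1.
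\item[step3] Move to the target and record it as the solution on $[C_k,C_{k+1})$.
\end{description}
The last solution is also used at $C_G$. Finally, we merge each maximal run of consecutive intervals with the same partition into one linear piece, by joining the solutions at the two ends of the run.

\begin{thm}\label{thm:main}
Let $0<\eps_1,\eps_2\le1/2$. For every data set, every kernel and all $0<C_{\min}<C_{\max}$, the algorithm makes
\[
N\le\frac{174\,\nmin}{\eps_1\eps_2}
\]
pivots in total. It returns a suboptimal path on $[C_{\min},C_{\max}]$ with at most $N$ active set changes and at most $N+1$ linear pieces, possibly with jumps between the pieces. A pivot costs $O(n(|\cM|+1))$ operations, and the total cost is $O(n^2N+n^3G)$.
\end{thm}

\begin{proof}
Initially, the points with label $\bar y$ have $s_i=4\sigma_L$ and contribute $0$ to $\Psi$. The other $\nmin$ points have $s_i=-2-4\eps_1/5$. By Lemma~\ref{lem:saw}(iii), each contributes at most $\frac32(2+9\eps_1/5)\le4.35$. So $\Psi\le4.35\,\nmin$ at the start.

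Passing from $C_k$ to $C_{k+1}$ leaves $w$, $\alpha_0$ and the states unchanged. It preserves admissibility and does not increase \eqref{eq:psi}. Since $\Psi\ge0$ throughout, Lemma~\ref{lem:descent} gives $Nh\le4.35\,\nmin$, which is the stated bound. In particular, the algorithm settles at every $C_k$.

The recorded solutions are suboptimal on the closed intervals $[C_k,C_{k+1}]$ by Lemma~\ref{lem:descent}. The merged pieces are suboptimal because \eqref{eq:kkt} is linear. Every active set change requires a pivot of its own, and consecutive pieces differ by at least one change.

For the cost, $w$ is never formed. We store $s$, $\alpha_0$, the vector $Q_{:,\cI}\one$ and the inverse of the lower right block of \eqref{eq:system}. A pivot changes one diagonal entry of this block, or adds or removes one row and column. Updating the inverse and solving \eqref{eq:system} take $O(|\cM|^2)$ operations. Updating $Q_{:,\cI}\one$, computing the margins of the target and finding the blocking index take $O(n(|\cM|+1))$. For each new $C_k$, the inverse is recomputed in $O(n^3)$.
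\end{proof}

The range of $C$ thus affects the running time only through the $G$ inversions, and it does not enter the pivot bound.

\begin{rmk}
The algorithm can start from any classifier, for example an approximate solution from SMO \citep{Platt99}. Let $\xi_i$ be its hinge losses, and choose the states by Lemma~\ref{lem:saw}(iii). The same proof bounds the number of pivots by $h^{-1}\bigl(\|w\|^2/(2C_{\min})+\frac32\sum_i(\xi_i+\eps_1)\bigr)$.
\end{rmk}

\section{Analysis}

Here we show that the pivot bound cannot be improved, and we extend it to changing data and to continuous paths.

\subsection{Lower Bound}

The next theorem applies to every choice of suboptimal solutions, however they are computed.

\begin{thm}\label{thm:lower}
Let $0<\eps_1,\eps_2\le1/2$, $n_+\ge200/(\eps_1\eps_2)^2$ and $n_-\ge2n_+$. There are a data set with these class sizes and values $C_0<\dots<C_T$ with the following property for the linear kernel. If $\pi_t$ is the partition of any suboptimal solution at $C_t$, then
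\[
\sum_{t=1}^T\#\{i:\ \pi_{t-1}\text{ and }\pi_t\text{ put $i$ in different sets}\}\ \ge\ \frac{\nmin}{40\,\eps_1\eps_2}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. The reason for the product $\eps_1\eps_2$ is simple. A point must leave $\cM$ once its margin has moved by a few multiples of $\eps_1$, and it can resist this motion only with a normalized dual variable of size $\eps_2$. One change therefore costs about $\eps_1\eps_2$ units of hinge loss, and about $\nmin$ units are available. The construction releases them in $1/(\eps_1\eps_2)$ rounds, at widely separated values of $C$.

Theorems~\ref{thm:main} and~\ref{thm:lower} show that, for these class sizes, the worst-case number of active set changes is $\Theta(\nmin/(\eps_1\eps_2))$. A solution for smaller tolerances is also a solution for larger ones. Hence no bound linear in $\nmin$ holds if either tolerance is zero. The construction uses a range with $\log(C_T/C_0)=O(\log(n/(\eps_1\eps_2))/(\eps_1\eps_2))$. On narrower ranges, fewer changes may suffice.

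\subsection{Incremental and Decremental Learning}

Suppose now that updates arrive one at a time, and a suboptimal solution is required after each of them.

\begin{thm}\label{thm:stream}
Let $0<\eps_1,\eps_2\le1/2$. There are deterministic online algorithms with the following guarantees, for every kernel.
\begin{itemize}
\item[(a)] Start from a data set whose smaller class has size $\nmin$. Allow deletions, insertions and increases of $C$ in any order. Let $\xi_t$ be the hinge loss of the $t$-th inserted point under the classifier held when it arrives. The total number of pivots, including the initial training, is at most
\[
\frac{174\,\nmin+60\sum_t(\xi_t+\eps_1)}{\eps_1\eps_2}.
\]
\item[(b)] Start from the empty set. Allow $n$ insertions and any decreases of $C$, in any order. Let $\nmin$ refer to the final data set. The total number of pivots is at most $120\,\nmin/(\eps_1\eps_2)+2n$, regardless of the losses.
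\end{itemize}
If at most $n$ points are present at any time, each pivot, insertion or deletion costs $O(n^2)$ operations. The initialization and each change of $C$ cost $O(n^3)$.
\end{thm}

\begin{proof}
For (a), run step1 and step2 after each update until the algorithm settles. A deletion removes a non-negative term from $\Psi$, and an increase of $C$ does not raise $\Psi$. An inserted point gets the state of Lemma~\ref{lem:saw}(iii), which raises $\Psi$ by at most $\frac32(\xi_t+\eps_1)$. The bound follows from Lemma~\ref{lem:descent} as before. An insertion or deletion changes at most one row and column of \eqref{eq:system}, so the costs are as in Theorem~\ref{thm:main}.

Part (b) uses a sawtooth for the dual problem and is proved in Appendix~\ref{app:dual}.
\end{proof}

In particular, at a fixed $C$, the SVMs for all $n$ prefixes of a data stream are obtained online with $O(n^3/(\eps_1\eps_2))$ operations in total.

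\subsection{Continuous Paths}

The path of Theorem~\ref{thm:main} may jump at a breakpoint, whereas that of \citet{Karasuyama11} is continuous. The linear bound does not depend on allowing jumps. As in their paper, the breakpoints below form a non-decreasing sequence.

\begin{thm}\label{thm:cont}
Let $0<\eps_1,\eps_2\le1/2$. For every data set, every kernel and every $C_{\max}>0$, there is a polygonal curve in the space of $(C,\alpha,\alpha_0)$ along which $C$ is non-decreasing from $0$ to $C_{\max}$, with the following properties. Each closed segment of the curve consists of suboptimal solutions with one partition. The total number of active set changes, and hence of breakpoints, is at most $20\,\nmin/(\eps_1\eps_2)$.
\end{thm}

The proof is in Appendix~\ref{app:cont}. This is an existence result, and we claim no running time for it.

\section{Conclusion}

We have shown that the linear behavior observed for the SVM solution path becomes a worst-case theorem under relaxed optimality conditions. For large samples and an unrestricted range of $C$, the worst-case number of active set changes is proportional to $\nmin/(\eps_1\eps_2)$, and a deterministic algorithm with one linear system and one ratio test per pivot attains this order. The same mechanism bounds the work of incremental and decremental learning.

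We have not optimized the constants or tested the algorithm numerically. It remains open whether a continuous path can be computed within the same time bound.

\appendix
\section*{Appendix}

We give the proofs of Lemma~\ref{lem:saw} and of Theorems~\ref{thm:lower}, \ref{thm:stream}(b) and~\ref{thm:cont}.

\section{Proof of Lemma~\ref{lem:saw}}\label{app:saw}

We first check that
\begin{equation}\label{eq:sigma}
3\mu/(2A)\le\sigma\le8\mu/A .
\end{equation}
The upper bound is the definition of $L$. If $L\ge2$, minimality gives $\sigma>4\mu/A$. If $L=1$, then $\sigma=\mu/\eps_2\ge2\mu$.

\emph{The sawtooth property.} The ordering of the ends is immediate from \eqref{eq:saw}. For $0\le j<L$, states $j$ and $j+1$ overlap on $[2\sigma_j,4\sigma_j]$. The integral of $g_{j+1}$ over this interval is $5\mu/2$. The integral of $g_j$ is $2\mu$ if $j\ge1$, and it is $A\sigma/4\le2\mu$ if $j=0$. Hence $S_j\ge\mu/2$. Moreover, $S_L=-\int_{4\sigma_L}^{5\sigma_L}g_L=\mu/2$. State $0$ is its own mirror image, and mirroring preserves the areas. So \eqref{eq:area} holds with $h=\mu/4$.

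\emph{(i)} For $|j|\le L$, the interval $J_j$ lies in $[-5\sigma_L,5\sigma_L]=[-\eps_1,\eps_1]$. On $J_0$ we have $0\le g_0\le A$. For $1\le j\le L$, \eqref{eq:sigma} gives $g_j\le3\mu/\sigma_j\le3\mu/(2\sigma)\le A$ on $J_j$. These functions are non-negative on their intervals, except that $g_L$ decreases to $-\mu/\sigma_L=-\eps_2/2$ at the right end. By mirroring, $0\le g_{-j}\le A+\eps_2/2=1+\eps_2$ on $J_{-j}$.

\emph{(ii)} The function $\phi_L$ has its minimum $0$ at $4\sigma_L$. By \eqref{eq:drop}, $\phi_{L+1}$ is the constant $\mu/4$. For $j<L$ we have $g_j\ge0$ on $J_j$, and so
\[
\phi_j(s)\ge\phi_j(r_j)\ge\phi_{j+1}(r_j)\qquad(s\in J_j).
\]
Since $r_j\in J_{j+1}$, the claim follows by downward induction on $j$.

\emph{(iii)} If $s>4\sigma_L$, take $j=L+1$. Then $\phi_j(s)=\mu/4\le\eps_1$. Otherwise, take $j\le L$ with $l_j\le s\le l_{j+1}$. We claim that $\phi_j(s)\le(1+\eps_2)(4\sigma_L-s)$ on this range. For $j=L$, this follows from $g_L\le1+\eps_2$ and $\phi_L(4\sigma_L)=0$. For $j<L$, \eqref{eq:drop} and $g_j\le1+\eps_2$ give
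\[
\phi_j(s)=\phi_j(l_{j+1})+\int_s^{l_{j+1}}g_j\ \le\ \phi_{j+1}(l_{j+1})+(1+\eps_2)(l_{j+1}-s),
\]
and downward induction applies. Since $4\sigma_L\le\eps_1$ and $1+\eps_2\le3/2$, (iii) follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\eps=\eps_1\eps_2\le1/4$ and
\[
P=\lfloor n_+/50\rfloor,\qquad T=\lfloor1/\eps\rfloor,\qquad H=10\eps P,\qquad \gamma=9\eps_1,\qquad \eta=\eps/100 .
\]
Then $P\ge3/\eps^2$, and so $2T\le P$ and $H\ge30T$. Also $HT\le10P$.

\paragraph{The data.}
Take orthonormal vectors $e_0,\dots,e_T,d_1,\dots,d_P$, and let
\[
u=\sum_{k=1}^T(-1)^{k+1}e_k-\tfrac12e_0 .
\]
We first define unscaled inputs $\tilde x_i$. All negative points are at the origin. The positive points are
\begin{itemize}
\item $22P$ \emph{anchors} at $e_0$;
\item for each $k=1,\dots,T$, two \emph{drivers} at $\pm H(e_k-e_0)$;
\item for each $m=1,\dots,P$, two \emph{followers} at $d_m$ and $d_m+\gamma u$;
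\item the remaining points, at the origin. There are at least $n_+-25P\ge n_+/2$ of them.
\end{itemize}
Let $\Lambda=3n/\eta^2$. The input $x_i$ is obtained from $\tilde x_i$ by multiplying its $e_k$-coordinate by $\Lambda^{-k}$ for each $k$. Let $C_t=\Lambda^{2t+1}$ for $t=0,\dots,T$.

Fix $t$ and a suboptimal solution at $C=C_t$. Put $a=\alpha/C$ and $F=\sum_ia_iy_i\tilde x_i$. Define $z$ by applying the same scaling to $w$, so that $w^\top x_i=z^\top\tilde x_i$. Write $w_k,z_k,F_k$ for $e_k$-coordinates. Then
\[
w_k=C\Lambda^{-k}F_k,\qquad z_k=\Lambda^{-k}w_k,\qquad d_m^\top z=d_m^\top w=C\,d_m^\top F .
\]
By \eqref{eq:kkt}, each term $\alpha_iy_if(x_i)$ is at most $(1+\eps_1)(1+\eps_2)C\le3C$. Since $y^\top\alpha=0$, we have $\|w\|^2=\sum_i\alpha_iy_if(x_i)\le3Cn$. With $3n/\Lambda=\eta^2$, this gives
\begin{equation}\label{eq:sep}
|F_k|\le\eta\ \ (0\le k\le t),\qquad |d_m^\top F|\le\eta\ \ (1\le m\le P),\qquad |z_k|\le\eta\ \ (k>t).
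\end{equation}
We repeatedly use two consequences of \eqref{eq:kkt}. A point with margin below $1-\eps_1$ is in $\cI$ and has $a_i\ge1$. A point with margin above $1+\eps_1$ is in $\cO$ and has $a_i\le0$.

\paragraph{The bias.}
The sums of $a_i$ over the two classes are equal. If $\alpha_0>-1+\eps_1$, all negative points are in $\cI$. Their sum is then at least $2n_+$, while the positive sum is at most $(1+\eps_2)n_+$. If $\alpha_0<-1-\eps_1$, all negative points are in $\cO$ and their sum is at most $0$. But then the positive points at the origin are in $\cI$, so the positive sum is at least $n_+/2-\eps_2n_+/2>0$. Both cases are impossible, and so $-3/2\le\alpha_0\le-1/2$.

\paragraph{The followers.}
Let $a_m'$ and $a_m''$ belong to the followers at $d_m$ and $d_m+\gamma u$. Both are at least $-\eps_2$, and $|a_m'+a_m''|=|d_m^\top F|\le\eta$. So both have absolute value at most $\eps_2+\eta<1$. Hence neither follower is in $\cI$, and both margins are at least $1-\eps_1$.

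In particular, $d_m^\top z\ge1-\eps_1-\alpha_0>0$. This means that $a_m'+a_m''>0$, so the two followers are not both in $\cO$.

Put $B=\gamma\sum_ma_m''$. Since $\eta\le\eps_2/200$, we have $|B|\le9.1\,\eps P$.

\paragraph{The drivers.}
Let $b_k$ be the value of $a$ at $H(e_k-e_0)$ minus its value at $-H(e_k-e_0)$. Then $|b_k|\le1+2\eps_2\le2$ and
\[
F_k=Hb_k+(-1)^{k+1}B\qquad(1\le k\le T).
\]
For $1\le k\le t$, \eqref{eq:sep} gives $H|b_k|\le9.1\,\eps P+\eta<H$, so $|b_k|<1$. If $H|z_k-z_0|>3$, one driver has margin above $3/2$ and the other has a negative margin. That would force $|b_k|\ge1$. Therefore
\begin{equation}\label{eq:lock}
|z_k-z_0|\le3/H\qquad(1\le k\le t).
\end{equation}

\paragraph{The anchors.}
If $z_0<1$, the anchors have margin below $1/2$ and are in $\cI$. Then
\[
F_0\ \ge\ 22P-H\sum_{k=1}^T|b_k|-|B|/2\ \ge\ 2P-1.2P\ >\ \eta,
\]
which contradicts \eqref{eq:sep}. Hence $z_0\ge1$.

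\paragraph{Counting the changes.}
By \eqref{eq:sep} and \eqref{eq:lock},
\[
\bigl|u^\top z-(-1)^{t+1}z_0/2\bigr|\le3T/H+T\eta<1/4 .
\]
So $(-1)^{t+1}\gamma u^\top z>9\eps_1/4>2\eps_1$. The two margins in a pair of followers differ by $\gamma u^\top z$, and the smaller one is at least $1-\eps_1$. The larger one therefore exceeds $1+\eps_1$, and that follower is in $\cO$. The other follower is in neither $\cO$ nor $\cI$, so it is in $\cM$.

The roles of the two followers alternate with the parity of $t$. Thus all $2P$ followers change sets between $C_{t-1}$ and $C_t$. Finally, $P\ge n_+/51$ and $T\ge0.8/\eps$, which give $2PT\ge n_+/(40\eps)$. Since $n_+=\nmin$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:stream}(b)}\label{app:dual}

We exchange the roles of the margins and the dual variables. The states now prescribe $s_i$ as a function of $a_i=\alpha_i/C$. Keep $\mu$ and $h$, and put $\lambda_j=2^{1-j}\eps_2/5$ for $j\ge1$. The states are indexed by all integers:
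\[
\begin{array}{ll}
J_0=[-\eps_2/5,\ 1+\eps_2/5], & g_0(a)=\mu(1/2-a),\\
J_{-1}=[\lambda_1-\eps_2,\ 5\lambda_1-\eps_2], & g_{-1}(a)=\mu(4\lambda_1-\eps_2-a)/\lambda_1^2,\\
J_{-j}=[\lambda_j-\eps_2,\ 4\lambda_j-\eps_2], & g_{-j}(a)=\mu(4\lambda_j-\eps_2-a)/\lambda_j^2\quad(j\ge2),\\
J_j=1-J_{-j}, & g_j(a)=-g_{-j}(1-a)\quad(j\ge1).
\end{array}
\]
Negative states belong to $\cO$, state $0$ to $\cM$, and positive states to $\cI$. On negative states, $a\in[-\eps_2,0]$ and $g\ge-\mu/\lambda_1=-\eps_1/2$. Symmetrically, on positive states, $a\in[1,1+\eps_2]$ and $g\le\eps_1/2$. On state $0$, $|g|\le0.6\mu\le\eps_1$. So the relations $a_i\in J_{j_i}$ and $s_i=g_{j_i}(a_i)$ imply the three conditions in \eqref{eq:kkt}.

Two neighboring negative states enclose the area $\mu/2$, by the computation in Appendix~\ref{app:saw}. States $-1$ and $0$ overlap on $[-\eps_2/5,0]$, and
\[
S_{-1}=\mu/2+\int_{-\eps_2/5}^0g_0\ \in\ [0.5\mu,\ 0.56\mu].
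\]
The positive side is symmetric. Thus we have a sawtooth with gain $h$.

The function $\phi_{-1}$ has its minimum at $l_0=-\eps_2/5$, and we normalize this minimum to $0$. For $j\le-2$ we have $g_j\ge0$ on $J_j$. As in Lemma~\ref{lem:saw}(ii), it follows that $\phi_j\ge0$ on $J_j$ for all $j<0$. By symmetry, the same holds for $j>0$. By \eqref{eq:drop}, $\phi_0(l_0)=S_{-1}/2\in[0.25\mu,0.28\mu]$. The minimum of $\phi_0$ lies below this value by $\mu(1/2-l_0)^2/2\le0.18\mu$. Hence $\phi_0\ge0$, and $\phi_0(0)\le\phi_0(l_0)\le2h$.

On the subspace $y^\top a=0$, define
\[
\Psi^*=\frac C2\,a^\top Qa-\one^\top a+\sum_i\phi_{j_i}(a_i).
\]
For fixed states, this function is strictly convex, because every $g_j$ is strictly decreasing. Let $\alpha_0$ be the multiplier of the constraint at its minimizer. The stationarity condition is
\[
C(Qa)_i+y_i\alpha_0-1=g_{j_i}(a_i),
\]
that is, $s_i=g_{j_i}(a_i)$. We use this minimizer as the target, and move and pivot as before, with admissibility now meaning $a_i\in J_{j_i}$. A settled point is then a suboptimal solution. Moves do not increase $\Psi^*$, and each pivot decreases it by at least $h$.

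Initially $\Psi^*=0$. A new point enters with $a_i=0$ in state $0$. This preserves the constraint and admissibility, and it adds at most $2h$ to $\Psi^*$. A decrease of $C$ does not increase $\Psi^*$. The two classes have equal sums of $a_i$, so at every admissible point
\[
\Psi^*\ge-\one^\top a\ge-2(1+\eps_2)\nmin\ge-3\nmin .
\]
The number of pivots is therefore at most $(3\nmin+2hn)/h=120\,\nmin/(\eps_1\eps_2)+2n$.

The Hessian is $CQ$ plus a positive diagonal matrix. A pivot changes one diagonal entry, and an insertion adds one row and column. Its inverse and the target are thus updated in $O(n^2)$ operations, and a change of $C$ costs $O(n^3)$. \qed

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

Let $\ell(s)=\max\{\eps_2s/2,\ -As\}$. For $C\in[0,C_{\max}]$, $v\in\mathrm{span}\{\Phi(x_i)\}$ and $\alpha_0\in\mathbb R$, put
\[
s_i=y_i\bigl(\sqrt C\,v^\top\Phi(x_i)+\alpha_0\bigr)-1,\qquad E=\tfrac12\|v\|^2+\sum_i\ell(s_i).
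\]
Given a reference vector $\bar s$, let $X(C)$ be the set of minimizers $(v,\alpha_0)$ of
\begin{equation}\label{eq:friction}
E+\tfrac{\eps_2}2\|s-\bar s\|_1 .
\end{equation}
This objective is convex in $(v,\alpha_0)$, jointly continuous, and coercive uniformly in $C$. So $X(C)$ is non-empty and convex, and the graph of $X$ is compact.

At a minimizer there are numbers $a_i\in-\partial\ell(s_i)+[-\eps_2/2,\eps_2/2]$ with $v=\sqrt C\sum_ia_iy_i\Phi(x_i)$ and $y^\top a=0$. They satisfy $a_i\in[-\eps_2,0]$ if $s_i>0$, and $a_i\in[1,1+\eps_2]$ if $s_i<0$. In all cases $a_i\in[-\eps_2,1+\eps_2]$.

Give the sets $\cO$, $\cM$ and $\cI$ the \emph{windows} $[\eps_1/2,\infty)$, $[-\eps_1,\eps_1]$ and $(-\infty,-\eps_1/2]$. Then $\alpha=Ca$ is a suboptimal solution for \emph{every} partition in which each $s_i$ lies in the window of its set.

\paragraph{Construction.}
Start at $C_0=0$ with $v^0=0$ and a bias that minimizes $E$. Comparing with $\alpha_0=\bar y$ gives $E_0\le2A\nmin\le2.5\,\nmin$. Choose $\pi_0$ by putting $i$ in $\cM$ if $|s_i^0|\le3\eps_1/4$, and in $\cO$ or $\cI$ according to the sign of $s_i^0$ otherwise. Each $s_i^0$ is then at distance at least $\eps_1/4$ from the ends of its window.

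At stage $k$, set $\bar s=s^k$, and let $U$ be the interior of the product of the windows of $\pi_k$. We maintain that point $k$ belongs to $X(C_k)$ and that $s^k\in U$. This holds for $k=0$.

If all members of $X(C)$ have $s\in U$ for all $C\in[C_k,C_{\max}]$, we finish with any member of $X(C_{\max})$. Otherwise, let $C_{k+1}$ be the infimum of the values $C\ge C_k$ at which this fails. By compactness, $X(C_{k+1})$ has a member with $s\notin U$. It also has a member with $s$ in the closure of $U$. Indeed, point $k$ is one if $C_{k+1}=C_k$, and a limit from the left is one otherwise. By convexity, $X(C_{k+1})$ has a member with $s$ on the boundary of $U$. We take it as point $k+1$.

Points $k$ and $k+1$ are both suboptimal with partition $\pi_k$, and hence so is the segment between them. To obtain $\pi_{k+1}$, move each index at an end of its window to the adjacent set. Its $s_i$ is then at distance at least $\eps_1/2$ from the ends of the new window. By the triangle inequality, point $k+1$ still minimizes \eqref{eq:friction} after $\bar s$ is replaced by $s^{k+1}$. So the construction can continue.

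\paragraph{Counting the changes.}
At $C_{k+1}$, take the bias of point $k$ and $v=\sqrt{C_k/C_{k+1}}\,v^k$, or $v=0$ if $C_k=0$. This choice reproduces $s^k$ and has $E\le E_k$. By optimality of point $k+1$,
\[
E_{k+1}+\tfrac{\eps_2}2\|s^{k+1}-s^k\|_1\le E_k .
\]
Since $E\ge0$, we obtain $\sum_k\|s^{k+1}-s^k\|_1\le5\,\nmin/\eps_2$.

Each change of an index $i$ requires $s_i$ to travel at least $\eps_1/4$ since its previous change, or since the start. There are thus at most $20\,\nmin/(\eps_1\eps_2)$ changes. Every stage but the last makes a change, so the construction reaches $C_{\max}$. \qed

\end{document}
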